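\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Gc}{\mathcal{G}^{comp}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Treatment Effects in Staggered Adoption Designs with Nonseparable Unobserved Heterogeneity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies short panels with staggered treatment adoption in which untreated potential outcomes follow the nonseparable model $Y_{it}(0)=h_t(\xi_i,e_{it})$. The functions $h_t$ are unknown and unrelated across periods, the fixed effect $\xi_i$ is multidimensional and may drive treatment timing, and the shocks have unknown serial dependence. We show that two not-yet-treated groups and $\dim(\xi)+1$ pre-treatment periods identify the entire counterfactual distribution of a treated group, for almost every distribution of the shocks. The maintained conditions are monotonicity in the shock, independence of the shocks from heterogeneity and timing, analyticity, overlap, and two rank conditions. We use no additivity, index structure, stationarity, Markov property, or external instrument. The result extends to models in which lagged outcomes enter $h_t$. Examples show that it can fail with one comparison group, and that ``almost every'' cannot be replaced by ``every.''
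\end{abstract}

\section{Introduction}

Panel data are useful for policy evaluation because past outcomes carry information about the unobserved traits that lead some units to be treated earlier than others. A natural model for untreated potential outcomes is therefore
\begin{equation}\label{eq:general}
Y_{it}(0)=h_t(\xi_i,e_{it}),
\end{equation}
with an unknown function $h_t$ for each period, permanent heterogeneity $\xi_i$, and shocks $e_{it}$. Callaway and Tsyawo (2023) begin from this model. They point out that economic theory rarely delivers the linearity on which standard methods depend. They also regard \eqref{eq:general} as hard to work with, even if the shocks are independent of heterogeneity and treatment, and so they study
\begin{equation}\label{eq:ife}
Y_{it}(0)=\theta_t+\eta_i+\lambda_i'F_t+e_{it}.
\end{equation}
Their insight is that differences among groups that have not yet been treated are a source of identification. With $R$ factors, $R+1$ such groups identify average treatment effects in a short panel, however the shocks are correlated over time.

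This paper shows that treatment timing can identify treatment effects in \eqref{eq:general} itself. There are two reasons to expect otherwise. A nonlinear model with continuous heterogeneity behaves like a model with infinitely many factors, while the number of groups is finite. And when shocks are persistent, repeated outcomes are not independent measurements of $\xi_i$, so it is unclear what distinguishes heterogeneity from shocks.

Our main result is that \emph{two} not-yet-treated groups suffice, whatever the dimension of $\xi_i$, as long as that dimension is below the number of pre-treatment periods. The dimension need not be known. What is identified is the joint distribution of the treated group's untreated outcomes, and hence both average and quantile treatment effects. A second theorem lets $h_t$ depend on lagged outcomes, so that state dependence, heterogeneity, and serial dependence are all present and all nonparametric.

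The identification is global, and it is generic in the shock distribution. Take any positive analytic density for the shocks and make an arbitrarily small random analytic change to its serial dependence. With probability one, every admissible structure that fits the resulting data has the same counterfactual. The competing structures are not required to be generic. The price of the result is that shocks must be fully independent of $(\xi_i,G_i)$, where $G_i$ is the adoption date, that they enter monotonically, and that $h_t$ and the shock density are analytic.

\subsubsection*{Related Work}

The idea of comparing not-yet-treated groups with one another is due to Callaway and Tsyawo (2023). Their approach, like that of Callaway and Karami (2023), allows serial dependence and requires linearity. Tang (2026) treats a linear dynamic model with heterogeneous coefficients, using instruments for the initial condition.

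The closest nonseparable result is Ishimaru (2026), which builds on Hu and Schennach (2008). It requires pre-treatment, reference-period, and post-treatment outcomes to be independent given the latent variable. Ishimaru notes that his framework and the linear factor models are not nested, because one permits nonlinearity and the other permits general serial correlation. Freyberger (2018), Hu and Shum (2012), and Sasaki (2015) also rely on conditional independence or Markov restrictions. Athey and Imbens (2006) and Chernozhukov et al.\ (2013) use stationarity of the unobservables. Athey and Imbens (2025), Deaner, Hsiang, and Zeleneev (2025), and Zhang (2026) use long panels. To our knowledge, no earlier result combines nonparametric, time-varying, nonseparable outcome functions with a fixed number of periods and serial dependence of unknown form.

Adoption timing can be viewed as a proxy in the sense of Miao, Geng, and Tchetgen Tchetgen (2018), or as a variable that shifts mixture weights as in Henry, Kitamura, and Salani\'e (2014). The completeness condition of the proxy approach requires at least as many comparison groups as latent types. We allow a continuum of types with two groups.

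The proofs borrow three ideas. Our relevance condition is a version of the coprimeness condition in multichannel blind deconvolution (Xu et al., 1995). Our notion of genericity follows Hunt, Sauer, and Yorke (1992), and has been used for completeness conditions by Chen et al.\ (2014) and Andrews (2017). The covering argument follows Sauer, Yorke, and Casdagli (1991), combined with entropy bounds for analytic functions of the kind in Kolmogorov and Tikhomirov (1959). Sontag (2002) and Boull\'e et al.\ (2026) also identify systems from generic inputs. In their settings the input is known, whereas here the input is the unobserved shock distribution.

\section{Identification}

\paragraph{Notation}
There are $\mathcal T$ periods, with $\mathcal T$ fixed. The group $G_i\in\mathcal G\subseteq\{2,\dots,\mathcal T,\infty\}$ is the period in which unit $i$ is first treated. Potential outcomes are $Y_{ir}(g)$ and $Y_{ir}(0)$. We fix a group $g$ and a period $t\ge g$, and write $\Gc=\{k\in\mathcal G:k>t\}$ for the comparison groups. The superscript $pre$ selects periods $1,\dots,g-1$. A function is \emph{analytic} on a set if it is real-analytic on a neighborhood of that set. Multi-indices $\alpha,\gamma$ have nonnegative integer entries, $|\alpha|$ is the sum of the entries, and $\one=(1,\dots,1)'$.

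Outcomes are recorded on the scale $I=[0,1)$. An unbounded outcome is first passed through an increasing transformation. Because we identify distributions, effects on the original scale can be recovered afterward.

\begin{assumption}[Staggered Adoption and Sampling]\label{a:design}
Treatment is absorbing. The observed outcome is $Y_{ir}(0)$ for $r<G_i$ and $Y_{ir}(G_i)$ otherwise. The vectors $(Y_{i1},\dots,Y_{i\mathcal T},G_i)$, $i=1,\dots,n$, are iid, and each group in $\mathcal G$ has positive probability.
\end{assumption}

\subsection{Parameters of Interest}

Our target is the \emph{counterfactual distribution}, meaning the law of $(Y_1(0),\dots,Y_t(0))$ given $G=g$. Together with the data, it determines
\[
ATT(g,t)=\E[Y_t(g)-Y_t(0)\mid G=g]
\]
on any scale on which the means exist, as well as all quantile treatment effects for group $g$ in period $t$. These can be averaged across identified pairs $(g,t)$ into event studies. Treated potential outcomes are unrestricted throughout.

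\subsection{Identifying Group-Time Counterfactual Distributions}

Let $L\ge0$ be a given number of lags. The case $L=0$ is model \eqref{eq:general}.

\begin{assumption}[Nonseparable Model for Untreated Potential Outcomes]\label{a:model}
For some $d\ge1$, $\xi_i\in\Xi=[-1,1]^d$ and
\[
Y_{ir}(0)=h_r\big(\xi_i,Y_{i,r-1}(0),\dots,Y_{i,r-L}(0),e_{ir}\big),\qquad r=1,\dots,t,
\]
where lags dated before period 1 are omitted. Each $h_r$ is jointly analytic for $\xi\in\Xi$ and all other arguments in $I$. As a function of $e_{ir}$, it is a bijection of $I$ with strictly positive derivative.
\end{assumption}

\begin{assumption}[Shocks]\label{a:shocks}
The vector $(e_1,\dots,e_t)$ is independent of $(\xi,G)$. For $p\in\{g-1,t\}$, the vector $(e_1,\dots,e_p)$ has a density $q^{(p)}$ that is analytic on $I^p$.
\end{assumption}

Nothing links $h_r$ across periods, and no conditional independence is imposed among the shocks. When $L=0$, the substantive restriction is that all types $\xi$ share one copula for their outcome paths. Their marginal distributions can differ in location, spread, and shape, in a different way each period.

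For example, on the logistic scale the model $\mu_r(\xi)+\varepsilon_r$ becomes $h_r(\xi,u)=e^{\mu_r(\xi)}u/(1-u+e^{\mu_r(\xi)}u)$. This covers \eqref{eq:ife} with bounded $\xi=(\eta,\lambda)$. The heteroskedastic model $\mu_r(\xi)+\sigma_r(\xi)\varepsilon_r$, with analytic $\mu_r$ and $\sigma_r>0$, satisfies Assumption~\ref{a:model} on the scale $\frac12+\frac1\pi\arctan y$.

Let $\pi_k$ be the distribution of $\xi$ in group $k$. It may be discrete, continuous, or singular. Let $\Xi_0$ be the union of the supports of $\pi_k$ over $k\in\Gc$.

\begin{assumption}[Overlap]\label{a:overlap}
The support of $\pi_g$ is contained in $\Xi_0$.
\end{assumption}

To state the rank conditions, define
\[
X_r(\xi)=-\log\frac{\partial h_r}{\partial e}(\xi,0,\dots,0),\qquad
M_k(s)=\int e^{s'X^{pre}(\xi)}\,\pi_k(d\xi),\quad s\in\C^{g-1}.
\]
The index $X_r(\xi)$ measures how prone type $\xi$ is to very low outcomes in period $r$. In the two examples it equals $-\mu_r(\xi)$ and $\log\sigma_r(\xi)$.

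\begin{assumption}[Pre-Treatment Rank Condition]\label{a:rank}
The map $X^{pre}$ is one-to-one on $\Xi$. Moreover, $g-1\ge d+1$ and $t\ge d+L+2$.
\end{assumption}

\begin{assumption}[Relevance of Treatment Timing]\label{a:relevance}
The set of common zeros of $\{M_k:k\in\Gc\}$ is empty or has complex codimension at least two.
\end{assumption}

When $L=0$, the second inequality in Assumption~\ref{a:rank} follows from the first. In model \eqref{eq:ife}, injectivity of $X^{pre}$ is exactly the factor rank condition of Callaway and Tsyawo.

Assumption~\ref{a:relevance} replaces their rank condition on mean loadings. It says that the moment generating functions have no common factor with zeros. In particular, $X^{pre}$ cannot contain an independent nondegenerate component that has the same distribution in every comparison group. Comparisons among those groups could not tell such a component from a shock. Unlike a condition on means, Assumption~\ref{a:relevance} typically holds with two groups in any dimension.

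\begin{proposition}\label{p:relevance}
Let $a,b\in\Gc$ be distinct. Fix $X^{pre}$, any distribution $\pi_a$, and any continuous function $v$ on $\Xi$. If $d\pi_b\propto\exp(v+\vartheta'X^{pre})\,d\pi_a$, then Assumption~\ref{a:relevance} holds for Lebesgue-almost every $\vartheta\in\R^{g-1}$.
\end{proposition}

In model \eqref{eq:ife}, for instance, relevance holds for almost every logit model of selection on $(\eta,\lambda)$ between two adoption dates.

\subsubsection{Baseline Case with Scalar Heterogeneity}

We first outline the argument for $d=1$, $L=0$, $\mathcal G=\{3,4,\infty\}$, and $g=t=3$. The formulas hold in general, and the proofs are in the appendix.

Let $V(y,\xi)$ be the vector of shocks that produces the outcome path $y$ for type $\xi$, and let $J=\prod_r\partial V_r/\partial y_r$. The density of untreated outcomes in group $k$ is
\begin{equation}\label{eq:density}
(A_kq)(y):=\int q\big(V(y,\xi)\big)J(y,\xi)\,\pi_k(d\xi).
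\end{equation}
Identify each analytic function with its array of Taylor coefficients at the origin. Since $V_r=0$ whenever $y_r=0$, the operator $A_k$ is an infinite lower triangular matrix. Its diagonal entries are
\begin{equation}\label{eq:diag}
A_k[\alpha,\alpha]=m_k(\alpha+\one)>0,\qquad m_k(s):=\int e^{s'X}\,d\pi_k .
\end{equation}

Suppose that another structure, marked by tildes, fits the data. With one comparison group, the equation $\tilde A_\infty\tilde q=A_\infty q$ has a formal solution $\tilde q$ for any $\tilde A_\infty$. With two groups, the unknown density can be eliminated:
\begin{equation}\label{eq:eliminate}
\big(\tilde A_4^{-1}A_4-\tilde A_\infty^{-1}A_\infty\big)q=0 .
\end{equation}

The first step is to cancel $q$. Up to order $N$ in each variable, \eqref{eq:eliminate} contains about $N^3$ equations. The matrices are built from analytic functions of only two variables, $(\xi,y_r)$, and far fewer than $N^3$ numbers describe them to the accuracy needed. We show that, for almost every $q$, no choice of the matrices satisfies \eqref{eq:eliminate} unless the difference in parentheses is zero.

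The second step is to solve $\tilde A_4^{-1}A_4=\tilde A_\infty^{-1}A_\infty$. Its diagonal gives $\tilde M_4/\tilde M_\infty=M_4/M_\infty$. By relevance, both fractions are in lowest terms, and this matches the types of the two structures. The successive subdiagonals then match all the derivatives of $h_1,h_2,h_3$. Finally, the two pre-treatment outcomes of group 3 reveal $\pi_3$, and \eqref{eq:density} gives the counterfactual.

\subsubsection{General Case}

A \emph{structure} consists of $d$, the functions $h_r$, the shock distribution, and the distributions $\pi_k$. It is \emph{admissible} if it satisfies Assumptions~\ref{a:model}--\ref{a:relevance}. A \emph{competitor} to a given structure is an admissible structure that implies the same law of $(Y_1,\dots,Y_t)$ in each comparison group and the same law of $Y^{pre}$ in group $g$. It may have a different $d$. The counterfactual distribution is \emph{identified} if every competitor implies the same one.

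To define ``almost every,'' order multi-indices by total degree and break ties lexicographically. Denote this order by $\prec$.

\begin{definition}\label{d:diffuse}
A random shock density satisfying Assumption~\ref{a:shocks} is \emph{diffuse} if there is a constant $K$ with the following property. For $p\in\{g-1,t\}$ and every $\alpha$ with $\min_r\alpha_r\ge K$, the Taylor coefficient $q^{(p)}_\alpha$ at the origin has a conditional Lebesgue density bounded by $K^{|\alpha|}$, given the coefficients that precede it.
\end{definition}

Here is an example. Let $q^0$ be any density that is analytic and positive on $[0,1]^t$. Put $w_j(u)=(j+1)u^j-(j+2)u^{j+1}$, let the $\omega_{p,\alpha}$ be independent and uniform on $[-1,1]$, and set
\begin{equation}\label{eq:perturb}
q^{(t)}(u)=q^0(u)+\varepsilon\sum_{p\in\{g-1,t\}}\ \sum_{\alpha\in\mathbb N_0^p}\omega_{p,\alpha}\,2^{-|\alpha|}\prod_{r\le p}w_{\alpha_r}(u_r).
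\end{equation}
For every sufficiently small $\varepsilon>0$, this is a positive analytic density. Each $w_j$ integrates to zero, so the one-period marginals are those of $q^0$ and only the serial dependence changes. The variable $\omega_{p,\alpha}$ enters $q^{(p)}_\alpha$ with coefficient at least $\varepsilon2^{-|\alpha|}$ and enters no preceding coefficient. Hence \eqref{eq:perturb} is diffuse.

\begin{theorem}\label{t:static}
Let $L=0$ and let Assumption~\ref{a:design} hold. Fix functions $h_r$ satisfying Assumptions~\ref{a:model} and~\ref{a:rank}, and let the shock density be diffuse. Then, with probability one, the counterfactual distribution is identified for all distributions $\pi_k$ satisfying Assumptions~\ref{a:overlap} and~\ref{a:relevance}. Moreover, on $\Xi_0$ every competitor coincides with the true structure, for the groups in $\Gc\cup\{g\}$, up to a relabeling of types and a type-invariant change of variables in the shocks.
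\end{theorem}

Suppose there is a never-treated group and a new group is treated in every period. With $R$ factors, the method of Callaway and Tsyawo reaches period $\mathcal T-R$. Theorem~\ref{t:static} reaches period $\mathcal T-1$, for heterogeneity of any admissible dimension.

Lagged outcomes raise an extra difficulty: a competitor could relabel types in a way that depends on past outcomes. The following condition rules this out. It is imposed only on the true structure.

\begin{assumption}[Rank Condition with Lagged Outcomes]\label{a:dynamic}
The Jacobian of $X^{pre}$ has rank $d$ on $\Xi$. In addition, either (a) $d=1$, or (b) for some $a\in\Gc$, the distributions $\pi_k$, $k\in\Gc$, have positive $C^1$ densities with respect to $\pi_a$ whose gradients span $\R^d$ at $\pi_a$-almost every point.
\end{assumption}

\begin{theorem}\label{t:dynamic}
The conclusions of Theorem~\ref{t:static} hold for every $L\ge1$ if the true structure also satisfies Assumption~\ref{a:dynamic}.
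\end{theorem}

With scalar heterogeneity, two comparison groups still suffice. In higher dimensions, condition (b) holds, for example, under a multinomial logit in $\xi$ for $d+1$ adoption dates with affinely independent slopes.

\subsection{Additional Discussion}

\begin{remark}[Non-Analytic Competitors]
One might suspect that heterogeneity is separated from serial dependence only because competitors must have analytic shock densities. The next result shows that this is not so.
\end{remark}

\begin{proposition}\label{p:arbitrary}
In Theorems~\ref{t:static} and~\ref{t:dynamic}, allow competitors to have any shock distribution on $I^t$, still independent of $(\xi,G)$. With probability one, the functions $h_r$ on $\Xi_0$ and the distributions $\pi_k$, $k\in\Gc\cup\{g\}$, remain identified up to the same normalizations. The counterfactual distribution is also identified if, at the true $h_r$ and $\pi_k$, distinct shock distributions give distinct comparison-group data.
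\end{proposition}

\begin{remark}[Scale of the Outcome]
Suppose $L=0$ and each $e_r$ is required to have a positive analytic density on $I$. Then the distribution function of $Y_r$ in a comparison group is an analytic bijection of $I$ with positive derivative. Any two scales on which the model holds are therefore related by such a bijection. This change of scale preserves admissibility, since it only adds a constant to $X_r$. So the researcher does not need to know the scale.
\end{remark}

\begin{remark}[Scope]
The theorems do not certify any particular parametric shock density. Analyticity at the origin restricts the lower tail. It excludes, for example, Gaussian shocks and linear autoregressions on the logistic scale. Also, within model \eqref{eq:ife}, Callaway and Tsyawo need only mean independence and use one fewer pre-treatment period, so their result is not a special case of ours.
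\end{remark}

\subsection{Estimation}

Taylor coefficients are a device for the proofs, and they do not have to be estimated. Let $\mathcal M$ be a set of admissible structures with a common $d$. Suppose it is sequentially compact under locally uniform convergence of the $h_r$ and weak convergence of the $\pi_k$ and the shock distribution. For $S\in\mathcal M$, let $\Delta_n(S)$ be the sum of the bounded Lipschitz distances between the empirical and implied laws of $(Y_1,\dots,Y_t)$ in each comparison group and of $Y^{pre}$ in group $g$. Choose $\hat S_n\in\mathcal M$ with $\Delta_n(\hat S_n)\le\inf_{\mathcal M}\Delta_n+1/n$.

\begin{proposition}[Consistency]\label{p:consistency}
If the true structure belongs to $\mathcal M$ and its counterfactual distribution is identified, then the counterfactual distribution implied by $\hat S_n$ converges weakly to the true one almost surely.
\end{proposition}

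The problem includes deconvolution as a special case, and we make no claim about rates.

\section{Examples}

This section gives two examples that mark the limits of Theorem~\ref{t:static}. The first shows that analyticity and genericity do not identify the counterfactual without variation in timing among the comparison units.

\begin{proposition}[One Comparison Group]\label{p:one}
Let $\mathcal T=4$, $\mathcal G=\{3,4,\infty\}$, $L=0$, and $B>1$. There are functions $h_r$ and distributions $\pi_k$, with $d=1$ and a common support, such that the following holds for every analytic shock density on $[0,1]^4$ with values in $[1/B,B]$. The structure is admissible for $(g,t)=(3,3)$, and it satisfies Assumptions~\ref{a:model}--\ref{a:rank} for $(g,t)=(3,4)$. Yet another structure with these properties fits all the data and has a different law of $Y_4(0)$ in group 3.
\end{proposition}

The second example shows that the exceptional set of shock densities can be nonempty, however many comparison groups there are.

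\begin{proposition}[Exceptional Shock Distributions]\label{p:exception}
Let $g=t\ge3$, $L=0$, and $|\Gc|\ge2$. There is an admissible structure with $d=1$ and serially independent shocks at which $ATT(g,t)$ is not identified.
\end{proposition}

By Theorem~\ref{t:static}, almost every perturbation \eqref{eq:perturb} of this example is identified. So serial dependence can help identification.

\section{Conclusion}

Callaway and Tsyawo showed that staggered adoption can replace long panels and restrictions on serial correlation in a linear factor model. We have shown that it can also replace linearity. For almost every analytic shock density, two not-yet-treated groups separate nonseparable heterogeneity from serial dependence and identify a treated group's counterfactual distribution. Open questions include rates of estimation, outcome functions of finite smoothness, and discrete outcomes.

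\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. (2017). Examples of $L^2$-complete and boundedly-complete distributions. \emph{Journal of Econometrics} 199.
\item Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.
\item Athey, S. and G. Imbens (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.
\item Boas, R. (1954). \emph{Entire Functions}. Academic Press.
\item Boull\'e, N., D. Halikias, S. Otto, and A. Townsend (2026). A zero-one law for one-shot system identification. arXiv:2607.15832.
\item Callaway, B. and S. Karami (2023). Treatment effects in interactive fixed effects models with a small number of time periods. \emph{Journal of Econometrics} 233.
\item Callaway, B. and E. S. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.
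\item Chen, X., V. Chernozhukov, S. Lee, and W. Newey (2014). Local identification of nonparametric and semiparametric models. \emph{Econometrica} 82.
\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.
\item Chirka, E. (1989). \emph{Complex Analytic Sets}. Kluwer.
\item Deaner, B., C.-W. Hsiang, and A. Zeleneev (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.
\item Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. \emph{Review of Economic Studies} 85.
\item Henry, M., Y. Kitamura, and B. Salani\'e (2014). Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics} 5.
\item Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.
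\item Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171.
\item Hunt, B., T. Sauer, and J. Yorke (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society} 27.
\item Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\item Kolmogorov, A. and V. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk} 14.
\item Miao, W., Z. Geng, and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.
\item Rosenblum, M. and J. Rovnyak (1994). \emph{Topics in Hardy Classes and Univalent Functions}. Birkh\"auser.
\item Sasaki, Y. (2015). Heterogeneity and selection in dynamic panel data. \emph{Journal of Econometrics} 188.
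\item Sauer, T., J. Yorke, and M. Casdagli (1991). Embedology. \emph{Journal of Statistical Physics} 65.
\item Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12.
\item Tang, X. (2026). Heterogeneous dynamics and treatment effects in staggered designs without parallel trends. arXiv:2612.49313.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Xu, G., H. Liu, L. Tong, and T. Kailath (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43.
\item Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
\end{list}}

\appendix
\section{Theoretical Results}

We use the following classical facts.
\begin{itemize}
\item[(F1)] A bounded holomorphic function on $\mathbb H=\{\operatorname{Re}z>0\}$ that vanishes at every positive integer is zero (the Blaschke condition).
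\item[(F2)] A holomorphic function on the complement in $\C^p$ of an analytic set of codimension at least two extends to an entire function (Chirka, 1989).
\item[(F3)] Let $f\not\equiv0$ be entire on $\C$, and suppose it is a quotient of bounded holomorphic functions on $\mathbb H$ and also on $-\mathbb H$. Then $f$ has finite exponential type, equal to $\max_\pm\limsup_{x\to\infty}x^{-1}\log|f(\pm x)|$ (Krein's theorem; Rosenblum and Rovnyak, 1994, Chapter 6).
\item[(F4)] An entire function of exponential type zero that is $O(|x|^j)$ on the real line is a polynomial of degree at most $j$. An entire function of finite exponential type with no zeros is the exponential of an affine function (Boas, 1954, Chapters 2 and 6).
\item[(F5)] If $f$ is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\rho>1$, its $j$th Chebyshev coefficient is at most $2B\rho^{-j}$ in modulus (Trefethen, 2013, Theorem 8.1).
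\end{itemize}

Let $\mathcal E$ be the set of entire functions $H$ on $\C^p$ such that $|H(s)|\le C(1+|s|)^Ce^{C|\operatorname{Re}s|}$ for some $C$. It is closed under sums, products, and translations. It contains the polynomials and the moment generating functions of compactly supported signed measures.

\begin{lemma}\label{l:large}
If $H\in\mathcal E$ is not identically zero, there is a constant $C$ such that, for every integer $\ell\ge1$, at least $\ell^p$ integer points $\alpha\in(\ell,C\ell]^p$ satisfy $|H(\alpha)|\ge e^{-C\ell}$. In particular, a member of $\mathcal E$ that vanishes at all integer points with sufficiently large coordinates is zero.
\end{lemma}

\begin{proof}
We begin with a claim in one variable. Let $f$ be holomorphic on $\mathbb H$ with $|f|\le1$. Let $1\le x\le\ell$ and $Q\ge3$ be integers with $|f(x)|\ge2(3/Q)^x$. Then more than $\ell$ integers $j\in(\ell,Q\ell]$ satisfy
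\[
|f(j)|\ge\eta:=18^{-Q\ell}(3/Q)^x .
\]

Suppose not. Put $M=Q\ell$, and let $S$ be the set of integers in $(\ell,M]$ at which $|f|<\eta$. It omits at most $\ell$ integers of that interval. Let $b(z)=\prod_{j\in S}(z-j)/(z+j)$, and let $b_j$ be the same product without its $j$th factor. Then
\[
|b(x)|\le\exp\Big(-x\sum_{j=2\ell+1}^{M}\frac1j\Big)\le(3/Q)^x,
\qquad
\frac1{|b_j(j)|}\le\prod_{\substack{1\le i\le M\\ i\ne j}}\frac{i+j}{|i-j|}=\frac{(M+j)!}{2\,j!\,j!\,(M-j)!}\le9^M .
\]
The function $f_0=\sum_{j\in S}f(j)b_j/b_j(j)$ agrees with $f$ on $S$, and $\|f_0\|_\infty<M9^M\eta$. By the maximum principle, $|f-f_0|\le(1+\|f_0\|_\infty)|b|$ on $\mathbb H$. Hence $|f(x)|<(3/Q)^x+2M9^M\eta\le2(3/Q)^x$. This contradiction proves the claim.

Now set $f(s)=H(s)/\big[C_0\prod_r(1+s_r)^{C_0}e^{C_0s_r}\big]$, with the integer $C_0$ large enough that $|f|\le1$ on $\mathbb H^p$. At positive real points, $|H|\ge|f|$. Applying (F1) one coordinate at a time gives a positive integer point $\alpha^0$ with $f(\alpha^0)\ne0$. Apply the claim to $z\mapsto f(z\alpha^0)$, with $x=1$ and $Q\ge6/|f(\alpha^0)|$. This gives an integer point in $(\ell,C_1\ell]^p$ at which $|f|\ge e^{-C_1\ell}$, where $C_1$ does not depend on $\ell$.

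Suppose we have an integer point in $(\ell,C_r\ell]^p$ at which $|f|\ge e^{-C_r\ell}$. Apply the claim in the $r$th coordinate, taking both $x$ and the claim's $\ell$ to be the current value of that coordinate, and $Q=\lceil6e^{C_r}\rceil$. We obtain more than $\ell$ values of that coordinate for which the point lies in $(\ell,C_{r+1}\ell]^p$ and $|f|\ge e^{-C_{r+1}\ell}$. Here $C_{r+1}$ depends only on $C_r$. Doing this for $r=1,\dots,p$, at every point produced by the previous step, gives at least $\ell^p$ distinct points.
\end{proof}

A \emph{kernel} on $p$ periods is a pair $(V,\pi)$, where $V=(V_1,\dots,V_p)$ inverts functions satisfying Assumption~\ref{a:model} and $\pi$ is any distribution on $\Xi$. Each $V_r$ is analytic, depends only on $(y_{r-L},\dots,y_r,\xi)$, and vanishes when $y_r=0$. Thus
\[
V_r=e^{X_r}y_r(1+u_r),\qquad \partial V_r/\partial y_r=e^{X_r}(1+v_r),
\]
where $u_r$ and $v_r$ are analytic and vanish at $y=0$. Write $[y^\gamma]$ for the coefficient of $y^\gamma$. The only nonzero entries of the matrix of \eqref{eq:density} are
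\begin{equation}\label{eq:bands}
A[\alpha+\gamma,\alpha]=a_\gamma(\alpha):=\int e^{(\alpha+\one)'X}\,[y^\gamma]\prod_{r}(1+u_r)^{\alpha_r}(1+v_r)\,d\pi,\qquad\gamma\ge0 .
\end{equation}
The coefficient in the integrand is a polynomial in $\alpha$ whose coefficients are continuous in $\xi$, so $a_\gamma$ extends to a member of $\mathcal E$. The diagonal is positive, so $A$ is invertible on formal power series. Products and inverses of such matrices commute with truncation to the indices $\{0,\dots,N\}^p$. For four kernels, put
\[
D=A_1^{-1}A_2-A_3^{-1}A_4 .
\]

For an integer $B\ge2$, let $O_B$ be the open ellipse in (F5) with $\rho=1+1/B$. Let $\mathcal K_B$ be the set of kernels for which $|X_r|\le B$ on $\Xi$ and each $V_r$ extends holomorphically, with modulus at most $B$, to $\{\max_i|y_i|<3/B\}\times O_B^d$. These sets increase with $B$, and every kernel belongs to one of them.

\begin{lemma}\label{l:cover}
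Fix $B,p,d,L$, and put $\tau=N^{1+1/p}$ and $\kappa=d+L+1$. For large $N$, the quadruples of kernels in $\mathcal K_B$ can be partitioned into $\exp(O(\tau^{\kappa+1}))$ cells such that, within each cell, the entries of $D$ with indices in $\{0,\dots,N\}^p$ differ by at most $\exp(-2\tau+O(N\log N))$. If all the kernels have the same fixed $V$, this holds with $\kappa=d$.
\end{lemma}

\begin{proof}
All constants depend only on $B,p,d,L$. Expand $V_r$ in monomials in $By/3$ and tensor Chebyshev polynomials $T_j(\xi)$. By Cauchy's inequality and (F5), the coefficient with index $(\alpha,j)$ is at most $2^dB(1+1/B)^{-|j|}$ in modulus. On $\{\max_i|y_i|\le2/B\}\times\Xi$, the terms therefore decay geometrically in all of their at most $d+L+1$ indices. Keep the terms with indices up to a sufficiently large multiple of $\tau$, and round their coefficients to multiples of $e^{-3\tau}$. There are $\exp(O(\tau^{d+L+2}))$ possible results, and two functions $V_r$ with the same result differ by at most $e^{-2\tau}$ on that set. By Cauchy's inequality, the corresponding functions
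\[
\xi\mapsto[y^\beta](V^\alpha J),\qquad \alpha,\beta\in\{0,\dots,N\}^p,
\]
differ by at most $e^{-2\tau+O(N)}$ on $\Xi$.

These functions are holomorphic and bounded by $e^{O(N)}$ on $O_B^d$. By (F5), their integrals against $\pi$ are determined to within $e^{-2\tau+O(N)}$ by $O(\tau^d)$ moments $\int T_j\,d\pi$, each rounded to a multiple of $e^{-3\tau}$. This rounding has $\exp(O(\tau^{d+1}))$ possible results. Define the cells by both roundings, or by the second alone if $V$ is fixed. Within a cell, the truncated matrices $A_i$ differ by at most $e^{-2\tau+O(N)}$.

It remains to bound the inverses. For a suitable $C$, we have $|u_r|,|v_r|\le1/N$ when $\max_i|y_i|\le1/(CN)$ and $\xi\in\Xi$. Cauchy's inequality in \eqref{eq:bands} gives
\[
|a_\gamma(\alpha)|\le e^{2p}(CN)^{|\gamma|}a_0(\alpha),\qquad \alpha\in\{0,\dots,N\}^p .
\]
Write the truncated matrix as $(\Id+E)\Delta$, where $\Delta$ is its diagonal. The entries of $\Delta^{\pm1}$ are at most $e^{O(N)}$. Conjugation by $\operatorname{diag}((C'N)^{-|\alpha|})$ multiplies $E[\alpha+\gamma,\alpha]$ by $(C'N)^{-|\gamma|}$. For large $C'$, the result has absolute column sums at most $1/2$. Hence the truncated $A$ and $A^{-1}$ have norms at most $e^{O(N\log N)}$. The lemma follows from $A^{-1}-\bar A^{-1}=A^{-1}(\bar A-A)\bar A^{-1}$.
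\end{proof}

\begin{lemma}\label{l:cancel}
Let $q=q^{(p)}$ come from a diffuse density. With probability one, the implication
\[
Dq=0\ \Longrightarrow\ D=0
\]
holds simultaneously for (i) all quadruples of kernels with $d+L+1<p$, and (ii) all quadruples of kernels that share a given $V$ with $d<p$.
\end{lemma}

\begin{proof}
In case (i), add dummy coordinates to $\xi$ so that all kernels have $d=p-L-2$. In both cases $\kappa\le p-1$, so
\begin{equation}\label{eq:gap}
\tau^\kappa\le N^{p-1/p}=o(N^p).
\end{equation}

\emph{Step 1: a nonzero $D$ has many entries that are not small.} The entries $s_\gamma(\alpha)=(A_1^{-1}A_2)[\alpha+\gamma,\alpha]$ satisfy
\[
\sum_{0\le\gamma'\le\gamma}a_{1,\gamma-\gamma'}(\alpha+\gamma')\,s_{\gamma'}(\alpha)=a_{2,\gamma}(\alpha).
\]
By induction on $|\gamma|$, $s_\gamma$ is a member of $\mathcal E$ divided by a finite product of real translates of $a_{1,0}$. The same holds for $A_3^{-1}A_4$. Hence $D[\alpha+\gamma,\alpha]=H_\gamma(\alpha)/P_\gamma(\alpha)$, with $H_\gamma\in\mathcal E$ and $0<P_\gamma(\alpha)\le e^{C(1+|\alpha|)}$.

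Suppose $D\ne0$, and let $\gamma$ be the $\prec$-first index with $H_\gamma\not\equiv0$. Apply Lemma~\ref{l:large} with $\ell$ equal to the integer part of a small multiple of $N$. For some integer $B$, the four kernels lie in $\mathcal K_B$ and the following holds:
\begin{quote}
$(*)$ For every $N\ge B$, at least $N^p/B$ indices $\alpha$ satisfy $\min_r\alpha_r\ge N/B$, $\alpha+\gamma\in\{0,\dots,N\}^p$, and $|D[\alpha+\gamma,\alpha]|\ge e^{-BN}$.
\end{quote}
Let $\Theta_{B,\gamma}$ be the set of quadruples in $\mathcal K_B$, of the kind under consideration, that have first index $\gamma$ and satisfy $(*)$. These sets increase with $B$. Since $q$ is analytic, $|q_\alpha|\le B^{1+|\alpha|}$ for all $\alpha$ once $B$ is large. It therefore suffices to show, for each $(B,\gamma)$, that the following event has outer probability zero: $q$ obeys this bound, and $Dq=0$ for some member of $\Theta_{B,\gamma}$.

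\emph{Step 2: reduction to finitely many matrices.} Choose a nonrandom representative from $\Theta_{B,\gamma}$ in each cell of Lemma~\ref{l:cover} that meets it. Suppose the event occurs, and let $\bar D$ belong to the representative of the relevant cell. Since $N\log N=o(\tau)$, for all large $N$ we have
\begin{equation}\label{eq:small}
|(\bar Dq)_\beta|=|((\bar D-D)q)_\beta|\le e^{-\tau}\qquad\text{for all }\beta\in\{0,\dots,N\}^p .
\end{equation}

\emph{Step 3: the probability for one representative.} The order $\prec$ is compatible with addition, and $\gamma$ is the first index of $\bar D$. So
\[
(\bar Dq)_{\alpha+\gamma}=\bar D[\alpha+\gamma,\alpha]\,q_\alpha+\text{a linear function of }(q_{\alpha'})_{\alpha'\prec\alpha}.
\]
Let $\alpha$ be one of the indices in $(*)$ and let $N$ be large. By Definition~\ref{d:diffuse}, the conditional probability of $|(\bar Dq)_{\alpha+\gamma}|\le e^{-\tau}$, given the coefficients preceding $q_\alpha$, is at most $2e^{-\tau+BN}K^{pN}\le e^{-\tau/2}$. Conditioning successively on these indices shows that \eqref{eq:small} has probability at most $\exp(-\tau N^p/(2B))$.

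A union bound over the representatives bounds the outer probability of the event by
\[
\exp\big(O(\tau^{\kappa+1})-\tau N^p/(2B)\big).
\]
By \eqref{eq:gap}, this tends to zero as $N\to\infty$.
\end{proof}

\begin{lemma}\label{l:coprime}
Let Assumptions~\ref{a:rank} and~\ref{a:relevance} hold.
\begin{itemize}
\item[(i)] Suppose $H_k\in\mathcal E$ and the ratio $H_k/M_k$ on $\R^{g-1}$ is the same for all $k\in\Gc$. Then the ratio extends to an entire function $\phi$. If $\phi$ has no zeros, it is the exponential of an affine function. If $|\phi(s)|\le C(1+|s|)^j$ for real $s$, it is a polynomial of degree at most $j$.
\item[(ii)] Suppose $\beta$ is continuous on $\Xi_0$ and $\int\beta e^{s'X^{pre}}d\pi_k/M_k(s)$ is the same for all $k\in\Gc$, for every real $s$. Then $\beta$ is constant on $\Xi_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The identities $H_aM_b=H_bM_a$ extend to $\C^{g-1}$. The ratios therefore define a holomorphic function off the common zeros of the $M_k$, and by (F2) it extends to an entire $\phi$. For a real vector $\eta$, consider $z\mapsto\phi(z\eta)=H_k(z\eta)/M_k(z\eta)$. The denominator equals one at $z=0$. Dividing numerator and denominator by $(1\pm z)^Ce^{\pm Cz}$, for a large integer $C$, makes both bounded on $\pm\mathbb H$. So (F3) applies.

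If $\phi$ has no zeros, it has an entire logarithm, which is affine on each of these lines by (F4). Under the growth bound, each restriction has type zero by (F3), and is a polynomial of degree at most $j$ by (F4). In either case, the higher homogeneous terms in the Taylor series of $\log\phi$ or $\phi$ vanish at every real $\eta$. Hence they vanish identically.

(ii) The ratio is bounded by $\sup|\beta|$ for real $s$, so it equals a constant $c$ by (i). The image of $(\beta-c)\pi_k$ under $X^{pre}$ has zero moment generating function and is therefore zero. Since $X^{pre}$ is one-to-one and $\beta$ is continuous, $\beta=c$ on the support of each $\pi_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{t:static} and~\ref{t:dynamic}}]
Work on the event on which Lemma~\ref{l:cancel}(i) holds for $q^{(t)}$ and Lemma~\ref{l:cancel}(ii) holds for $q^{(g-1)}$ and the true $V^{pre}$. Assumption~\ref{a:rank} supplies the dimension inequalities. This event has probability one and does not depend on the $\pi_k$.

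Take any competitor, and mark it by tildes. For each $k\in\Gc$, we have $\tilde A_k^{-1}A_kq^{(t)}=\tilde q^{(t)}$. Lemma~\ref{l:cancel}(i) gives
\begin{equation}\label{eq:operator}
\tilde A_k^{-1}A_k\ \text{ is the same for all }k\in\Gc .
\end{equation}

\emph{Step 1: matching types.} By \eqref{eq:diag}, the diagonal of \eqref{eq:operator} gives $m_a\tilde m_b=m_b\tilde m_a$ at positive integer points, for all $a,b\in\Gc$. By Lemma~\ref{l:large}, this holds on $\C^t$. Setting $s_g=\dots=s_t=0$ shows that $\tilde M_k/M_k$ does not depend on $k$. Apply Lemma~\ref{l:coprime}(i) to each structure. The ratio and its reciprocal are both entire, so the ratio has no zeros. It is positive for real $s$ and equals one at zero, so it is $e^{c's}$ for some real $c$.

Thus the law of $\tilde X^{pre}$ under $\tilde\pi_k$ is the law of $X^{pre}+c$ under $\pi_k$. By injectivity and compactness,
\[
\iota=(\tilde X^{pre})^{-1}\circ(X^{pre}+c)
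\]
is a homeomorphism from $\Xi_0$ to $\tilde\Xi_0$. It carries $\pi_k$ to $\tilde\pi_k$ for every $k\in\Gc$.

\emph{Step 2: normalizing the shocks.} Fix $\xi_0\in\Xi_0$, and define
\[
\Psi=V(\cdot,\xi_0)\circ\tilde V(\cdot,\iota(\xi_0))^{-1},\qquad \hat V(\cdot,\xi)=\Psi\circ\tilde V(\cdot,\iota(\xi)),\quad\xi\in\Xi_0 .
\]
The map $\Psi$ is an analytic bijection of $I^t$ with analytic inverse. Its $r$th coordinate is its $r$th argument times a positive analytic function of the first $r$ arguments. When $L=0$, it depends on the $r$th argument alone. The same statements hold for $\hat V(\cdot,\xi)$.

Describe the competitor by the type $\iota^{-1}(\tilde\xi)$ and the shocks $\Psi(\tilde e)$, and mark the resulting objects by hats. This leaves its outcome distributions unchanged. We have $\hat A_k=\tilde A_kU$, where $Uq=(q\circ\Psi)\det\nabla\Psi$ is invertible and does not depend on $k$. So $\hat A_k^{-1}A_k$ is also the same for all $k\in\Gc$. By construction, $\hat V(\cdot,\xi_0)=V(\cdot,\xi_0)$. The difference $\hat X^{pre}-X^{pre}$ is constant and vanishes at $\xi_0$, so $\hat X^{pre}=X^{pre}$ on $\Xi_0$.

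As in Step 1, $m_k/\hat m_k$ does not depend on $k$. For $r\ge g$, differentiate its logarithm in $s_r$ and set $s_g=\dots=s_t=0$. The result is
\[
\int(X_r-\hat X_r)\,e^{s'X^{pre}}d\pi_k\big/M_k(s),\qquad s\in\R^{g-1}.
\]
By Lemma~\ref{l:coprime}(ii), $X_r-\hat X_r$ is constant. It vanishes at $\xi_0$, so $\hat X=X$ on $\Xi_0$ and $\hat m_k=m_k$.

\emph{Step 3: matching the outcome functions.} Write $V_r=\hat V_r(1+\rho_r)$. Each $\rho_r$ is analytic near $y=0$ and vanishes there, and its Taylor coefficients are continuous on $\Xi_0$. Suppose that some coefficient is nonzero somewhere on $\Xi_0$, and let $j\ge1$ be the lowest total degree at which this happens. Write the degree-$j$ part of $\rho_r$ as
\[
\sum_{|\gamma|=j}\beta_{r\gamma}(\xi)\,e^{\gamma'X(\xi)}y^\gamma ,
\]
and put $\beta_\gamma=(\beta_{1\gamma},\dots,\beta_{t\gamma})'$. Note that $\beta_\gamma(\xi_0)=0$. Since $\hat V_r/(\partial\hat V_r/\partial y_r)=y_r(1+O(|y|))$,
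\[
V^\alpha J=\hat V^\alpha\hat J\,\Big[1+\sum_r\Big((\alpha_r+1)\rho_r+y_r\frac{\partial\rho_r}{\partial y_r}\Big)+O(|y|^{j+1})\Big].
\]
Hence $(A_k-\hat A_k)y^\alpha$ has no terms of degree below $|\alpha|+j$. For $|\gamma|=j$, its coefficient on $y^{\alpha+\gamma}$ is $\int s'\beta_\gamma\,e^{s'X}d\pi_k$, evaluated at $s=\alpha+\gamma+\one$. Applying $\hat A_k^{-1}$ divides this coefficient by $m_k(s)$. Therefore
\begin{equation}\label{eq:tilted}
\int s'\beta_\gamma\,e^{s'X}d\pi_k\big/m_k(s)\ \text{ is the same for all }k\in\Gc .
\end{equation}
This holds at integer points $s\ge\gamma+\one$. After cross-multiplying, Lemma~\ref{l:large} extends it to all $s\in\R^t$.

If $L=0$, then $\rho_r$ depends on $y$ only through $y_r$. So $\beta_\gamma$ has at most one coordinate that is not identically zero, say the $r$th. Divide \eqref{eq:tilted} by $s_r$, extend by continuity, and set $s_g=\dots=s_t=0$. By Lemma~\ref{l:coprime}(ii), $\beta_{r\gamma}$ is constant, and hence zero.

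If $L\ge1$, first set $s_g=\dots=s_t=0$ in \eqref{eq:tilted}. The ratio is $O(|s|)$ for real $s$ and vanishes at zero. By Lemma~\ref{l:coprime}(i), it equals $c's$ for some real $c$. Thus
\[
\int s'(\beta_\gamma^{pre}-c)\,e^{s'X^{pre}}d\pi_k=0\qquad\text{for all }s\in\R^{g-1},\ k\in\Gc .
\]
Lemma~\ref{l:flow} in Appendix~\ref{app:rank} gives $\beta_\gamma^{pre}=c$ on $\Xi_0$, and evaluation at $\xi_0$ gives $\beta_\gamma^{pre}=0$. Now differentiate \eqref{eq:tilted} in $s_r$, for $r\ge g$, at $s_g=\dots=s_t=0$. By Lemma~\ref{l:coprime}(ii), $\beta_{r\gamma}$ is constant, and hence zero.

In both cases every $\beta_\gamma$ vanishes, which contradicts the choice of $j$. By analyticity, $\hat V(\cdot,\xi)=V(\cdot,\xi)$ on $I^t$ for every $\xi\in\Xi_0$.

\emph{Step 4: the shocks and the treated group.} Now $\hat A_k=A_k$ for $k\in\Gc$. These matrices are invertible, so $\hat q^{(t)}$ and $q^{(t)}$ have the same Taylor series. By analyticity, they are equal.

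The competitor satisfies Assumption~\ref{a:overlap}, so its relabeled distribution $\hat\pi_g$ is a distribution on $\Xi_0$. Let $A_g$ and $\hat A_g$ be the matrices of the kernels $(V^{pre},\pi_g)$ and $(V^{pre},\hat\pi_g)$ on $g-1$ periods. The pre-treatment data of group $g$ give
\begin{equation}\label{eq:treated}
(\hat A_g^{-1}A_g-\Id)\,q^{(g-1)}=0 .
\end{equation}
Lemma~\ref{l:cancel}(ii) implies $\hat A_g=A_g$. By \eqref{eq:diag} and Lemma~\ref{l:large}, $X^{pre}$ has the same moment generating function under $\hat\pi_g$ and $\pi_g$. Injectivity gives $\hat\pi_g=\pi_g$. The two structures now have the same outcome functions on $\Xi_0$, the same shock distribution, and the same distribution of types in group $g$. Their counterfactual distributions therefore coincide.
\end{proof}

The next lemma eliminates a competitor's shock distribution even when it has no Taylor series.

\begin{lemma}\label{l:rough}
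Let $(V,\pi_a)$ and $(V,\pi_b)$ be kernels, and let the shocks have an arbitrary distribution on $I^p$. If the two implied outcome distributions have analytic densities $f_a$ and $f_b$ near the origin, then $A_a^{-1}f_a=A_b^{-1}f_b$ as formal series.
\end{lemma}

\begin{proof}
Suppose the two series first differ in total degree $j$, and put $j^*=j+p$. Let $W$ be the shock distribution minus the signed measure on $I^p$ whose density is the part of $A_a^{-1}f_a$ of degree at most $j$. Applying the two kernels to $W$ gives signed densities $O(|y|^{j+1})$ and $P(y)+O(|y|^{j+1})$, where $P\ne0$ is homogeneous of degree $j$.

For $\varphi\in C_c^\infty(\R^p)$ and small $\delta>0$, integrate $\varphi(\log(y/\delta))$ against these densities. Logarithms and exponentials of vectors are coordinatewise. The integrals are, respectively,
\begin{equation}\label{eq:tests}
O(\delta^{j^*+1})\qquad\text{and}\qquad\delta^{j^*}\!\int\varphi(z)P(e^z)e^{\one'z}\,dz+O(\delta^{j^*+1}).
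\end{equation}
They also equal $\int(T_k^\delta\varphi)(\log(u/\delta))\,W(du)$ for $k=a,b$, where
\[
T_k^\delta\varphi(w)=\int\varphi\big(w-X(\xi)+\zeta(\delta e^w,\xi)\big)\,\pi_k(d\xi)
\]
and $\zeta(u,\xi)=\log V^{-1}(u,\xi)-\log u+X(\xi)$. The function $\zeta$ is analytic and vanishes at $u=0$. For small $\delta$, the functions $T_k^\delta\varphi$ are supported in a fixed compact set. Taylor's formula gives, uniformly in $w$,
\[
T_k^\delta\varphi=\sum_{i=0}^{j^*}\delta^iT_{k,i}\varphi+O(\delta^{j^*+1}).
\]
Here $T_{k,0}\varphi=\nu_k*\varphi$, where $\nu_k$ is the law of $X$ under $\pi_k$. Each $T_{k,i}\varphi$ is a finite sum of terms $e^{\gamma'w}(\mu*\partial^\beta\varphi)$, with $|\gamma|=i$ and $\mu$ a compactly supported signed measure.

Let $\Gamma_l$ be the convolution of $l$ copies of each measure $e^{\gamma'x}\nu_a(dx)$, $\gamma\in\{-l,\dots,l\}^p$, with $\Gamma_0$ the unit mass at zero. The linear spaces $\mathcal D_l=\Gamma_l*C_c^\infty$ decrease with $l$. They are preserved by differentiation and by convolution with compactly supported measures. Multiplication by $e^{w_r}$ raises $\gamma_r$ by one in every factor, and so maps $\mathcal D_{l+1}$ into $\mathcal D_l$. Therefore
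\[
T_{k,i}\mathcal D_{l+i}\subseteq\mathcal D_l,\qquad\text{and also}\qquad \mathcal D_{l+1}\subseteq\nu_a*\mathcal D_l .
\]
Take $l=(j^*+1)^2$ and $\varphi\in\mathcal D_l$. These inclusions let us solve, successively for $i=0,\dots,j^*$,
\[
\nu_a*\psi_i=T_{b,i}\varphi-\sum_{i'=1}^{i}T_{a,i'}\psi_{i-i'},\qquad\psi_i\in\mathcal D_{l-(i+1)(j^*+1)} .
\]
Then $T_b^\delta\varphi-\sum_i\delta^iT_a^\delta\psi_i=O(\delta^{j^*+1})$ uniformly. Integrate against the finite measure $W$ and use \eqref{eq:tests}. This gives $\int\varphi(z)P(e^z)e^{\one'z}dz=0$ for every $\varphi\in\mathcal D_l$.

Write $\varphi=\Gamma_l*\chi$, with $\chi\in C_c^\infty$ arbitrary. It follows that
\[
\sum_\alpha P_\alpha\Big(\int e^{(\alpha+\one)'x}\,\Gamma_l(dx)\Big)e^{(\alpha+\one)'z}\equiv0 .
\]
The integrals are positive and the exponentials are linearly independent. So $P=0$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:arbitrary}}]
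The observed densities $A_kq^{(t)}$ are analytic. By Lemma~\ref{l:rough}, applied to the competitor, $\tilde A_k^{-1}A_kq^{(t)}$ is the same for all $k\in\Gc$. This gives \eqref{eq:operator}. Steps 1--3 above do not use the competitor's shock distribution, so they apply unchanged. Next apply Lemma~\ref{l:rough} to the normalized competitor on $g-1$ periods, with kernels $(V^{pre},\pi_a)$ for some $a\in\Gc$ and $(V^{pre},\hat\pi_g)$. This gives \eqref{eq:treated}, and hence $\hat\pi_g=\pi_g$. Under the last hypothesis of the proposition, the two shock distributions also coincide.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:consistency}}]
Almost surely, the empirical laws converge weakly to the true ones, so $\Delta_n(\hat S_n)\to0$. Every subsequence of $\hat S_n$ has a further subsequence converging to some $S\in\mathcal M$. By the extended continuous mapping theorem, all the implied outcome laws converge to those of $S$. Hence $S$ is a competitor and has the true counterfactual distribution. Since the subsequence was arbitrary, the result follows.
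\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:one}}]
Let $\xi\in\{0,1\}$, with distinct probabilities $w_k=\Pr(\xi=1\mid G=k)\in(0,1)$. Let $\operatorname{logit}Y_r(0)=\mu_r\xi+\operatorname{logit}e_r$, where $\mu=(1,1,1,1)$. Then $X^{pre}=-(\xi,\xi)'$ is one-to-one. The functions $M_4$ and $M_\infty$ have no common zero because $w_4\ne w_\infty$. So the stated assumptions hold.

Let $U_\mu q$ be the outcome density of type 1. The density in the never-treated group is proportional to $(\Id+\epsilon U_\mu)q$, where $\epsilon=w_\infty/(1-w_\infty)$. Put $\tilde\mu=(1,1,1,2)$. Both $U_\mu$ and $U_{\tilde\mu}$ have norm at most $e^5$ on bounded functions. For $\epsilon<e^{-5}$, define
\[
\tilde q=\sum_{j\ge0}(-\epsilon U_{\tilde\mu})^j(\Id+\epsilon U_\mu)q,
\qquad\text{so that}\qquad
(\Id+\epsilon U_{\tilde\mu})\tilde q=(\Id+\epsilon U_\mu)q .
\]
Then $\|\tilde q-q\|_\infty\le2B\epsilon e^5/(1-\epsilon e^5)$. Choose $w_\infty$ small enough that this is below $1/B$. The function $\tilde q$ is then positive, and it integrates to one by the last display.

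To check analyticity, express densities in the odds coordinates $v_r=u_r/(1-u_r)$. There $U_{\tilde\mu}f(v)=e^{-5}f(e^{-\tilde\mu_1}v_1,\dots,e^{-\tilde\mu_4}v_4)$. This contraction maps any product of thin complex rectangles around $[0,\bar v]$ into itself. The series thus converges uniformly on a complex neighborhood of $[0,\bar v]^4$, for every $\bar v$. So $\tilde q$ is analytic on $I^4$.

The structures $(\mu,q)$ and $(\tilde\mu,\tilde q)$ agree for the never-treated group. After the fourth coordinate is integrated out, $\Id+\epsilon U_\mu$ and $\Id+\epsilon U_{\tilde\mu}$ become the same invertible operator. So $\tilde q^{(3)}=q^{(3)}$, and the structures agree on periods 1--3 in every group. But
\[
\E[\operatorname{logit}Y_4(0)\mid G=3]=\E[\operatorname{logit}Y_4\mid G=\infty]+(w_3-w_\infty)\mu_4 ,
\]
and this changes when $\mu_4$ is replaced by $\tilde\mu_4$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:exception}}]
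Let the shocks be independent and uniform. For a polynomial $\beta$ with $|\beta|\le1/2$ on $[-1,1]$, set
\[
V_r=y_r+\tfrac12\xi\,y_r(1-y_r)\quad(r<t),\qquad V_t=y_t+\beta(\xi)\,y_t(1-y_t).
\]
Then $X_1=\log(1+\xi/2)$ is one-to-one. By Proposition~\ref{p:relevance}, we can choose $\pi_k$, $k\in\Gc$, with full support so that Assumption~\ref{a:relevance} holds. Choose $\pi_g$ outside the span of the finitely many signed measures $\xi^j\pi_k$, $0\le j<t$, $k\in\Gc$.

Measures on $[-1,1]$ are determined by their moments. So there is a polynomial $\beta$, which we can scale as required, with $\int\xi^j\beta\,d\pi_k=0$ for all these $j,k$ and $\int\beta\,d\pi_g\ne0$. The density in comparison group $k$ is
\[
\int\prod_{r<t}\big(1+\tfrac12\xi(1-2y_r)\big)\,\big(1+\beta(\xi)(1-2y_t)\big)\,\pi_k(d\xi),
\]
which is the same as when $\beta=0$. The pre-treatment data of group $g$ do not involve $\beta$. However, $\E[Y_t(0)\mid G=g]=\frac12-\frac16\int\beta\,d\pi_g\ne\frac12$.
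\end{proof}

\section{Additional Details about Rank Conditions}\label{app:rank}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:relevance}}]
The zero set of $M_a$ has at most countably many irreducible components, each of codimension one. Choose a point $s_j$ on each. The function
\[
\vartheta\mapsto\int e^{v+(s_j+\vartheta)'X^{pre}}\,d\pi_a
\]
is entire and is nonzero at $\vartheta=-s_j$. Its real zeros therefore form a Lebesgue null set. Outside the union of these null sets, $M_b(s_j)\ne0$ for every $j$. The common zeros of $M_a$ and $M_b$ then form a proper analytic subset of each component, so they have codimension at least two.
\end{proof}

The last lemma is the only place where Assumption~\ref{a:dynamic} is used. It says that no infinitesimal relabeling of types preserves the type distribution of every comparison group.

\begin{lemma}\label{l:flow}
Let Assumptions~\ref{a:rank} and~\ref{a:dynamic} hold. Suppose $b:\Xi_0\to\R^{g-1}$ is continuous and $\int s'b\,e^{s'X^{pre}}d\pi_k=0$ for all $s\in\R^{g-1}$ and $k\in\Gc$. Then $b=0$.
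\end{lemma}

\begin{proof}
Expanding in $s$ gives
\begin{equation}\label{eq:flow}
\int\nabla\varphi(X^{pre})'\,b\;d\pi_k=0
\end{equation}
for every polynomial $\varphi$, and hence for every smooth $\varphi$. The map $X^{pre}$ embeds a neighborhood of $\Xi$ in $\R^{g-1}$. Given a smooth function $u(\xi)$ and a smooth normal vector field $v(\xi)$, define
\[
\varphi\big(X^{pre}(\xi)+z\big)=u(\xi)+v(\xi)'z
\]
for small normal vectors $z$, and extend $\varphi$ smoothly from this tubular neighborhood.

Taking $u=0$ in \eqref{eq:flow} shows that the normal component of $b$ vanishes on $\Xi_0$. So $b=(\partial X^{pre}/\partial\xi')\,b_0$ for a continuous $b_0:\Xi_0\to\R^d$. Taking $v=0$ then gives
\[
\int\nabla u'\,b_0\,d\pi_k=0
\]
for all smooth $u$, and by approximation for all $C^1$ functions $u$.

If $d=1$, every continuous function is such a derivative, so $b_0=0$ on $\Xi_0$. In case (b), write $d\pi_k=w_k\,d\pi_a$. Apply the identity to $uw_k$ under $\pi_a$ and to $u$ under $\pi_k$, and subtract. This gives $\int u\,\nabla w_k'b_0\,d\pi_a=0$ for every smooth $u$. Hence $\nabla w_k'b_0=0$ $\pi_a$-almost everywhere, for every $k$. The gradients span $\R^d$, so $b_0=0$ $\pi_a$-almost everywhere. By continuity, $b_0=0$ on the support of $\pi_a$, which equals $\Xi_0$.
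\end{proof}

\end{document}
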